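\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\Occ}{\operatorname{Occ}}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Rank Tests Cannot Detect Small Planted Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
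Mao recently disproved the polynomial-time low-degree conjecture with a rank test, which lifts vertex neighborhoods to vectors and searches for linear dependencies among them. The test tolerates noise and succeeds where low-degree polynomials fail. Since low-degree bounds are a main source of evidence for the hardness of planted clique, we ask whether a rank test, perhaps with another lift or over another field, could detect a clique of size below $\sqrt n$.

We prove an unconditional lower bound for every lift over every field, with no restriction on its dimension or computational cost. Planting a clique of expected size $k\leq n^{1/2-\gamma}$ changes the distribution of the rank deficit by no more than adding or deleting $o(\sqrt n)$ ordinary vertices, up to a factor $1+o(1)$ and an additive error $n^{-\Omega(\log n)}$. Hence an algorithm whose union bound under the null tolerates this change needs $n^{\Omega(\log n)}$ rank tests. The exponent $1/2$ and the order of the exponent $\log n$ are both optimal. We also show that, for any input with uniform columns, noise limits how few lifted columns can concentrate in a small subspace.

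The proofs rest on two hypercontractive inequalities for random subspaces. They bound the probability that a subspace of small dimension contains the lift of a point with which it is imperfectly correlated.
\end{abstract}
\newpage
\tableofcontents
\newpage

\section{Introduction}

Our confidence in an average-case hardness assumption comes largely from lower bounds against restricted families of algorithms. When an algorithm is found that escapes these families, the standard assumptions should be tested against it. We do this for planted clique and the rank test of Mao \cite{Mao26}.

\paragraph{Planted clique.}
The problem is to distinguish $G(n,1/2)$ from the same graph with a clique added on about $k$ random vertices \cite{Jer92,Kuc95}. Polynomial-time algorithms are known for $k=\Omega(\sqrt n)$ \cite{AKS98}. For $k\leq n^{1/2-\gamma}$ there are lower bounds against the Metropolis process \cite{Jer92}, sum-of-squares relaxations \cite{BHK19}, and low-degree polynomials \cite{Hop18}. For bipartite or directed versions there are bounds against statistical queries \cite{FGR17}, small-memory algorithms \cite{GHPS26}, and, when $k\leq n^{1/4-\gamma}$, short broadcast protocols \cite{CG19}.

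These models are not designed to capture Gaussian elimination. For instance, Chen and Grossman \cite{CG19} prove that their protocols cannot decide whether a random binary matrix has full rank. Zadik, Song, Wein, and Bruna \cite{ZSWB22} point out that planted clique is in a sense noiseless, so that sum-of-squares and low-degree bounds give no principled reason to exclude an algebraic algorithm for it. The usual reassurance was that a little noise defeats such algorithms, as expressed in the low-degree conjecture \cite{Hop18}. Some consequences of that conjecture have been proved \cite{HKK26}. However, after counterexamples to variants \cite{HW21,BHJK25}, Mao \cite{Mao26} refuted its polynomial-time form for graphs, using Gaussian elimination.

\paragraph{Rank tests.}
Mao's algorithm reads the edges between $O(\log n)$ anchor vertices and $\lfloor\sqrt n\rfloor$ other vertices. It replaces each column of this submatrix by its vector of low-degree monomials over $\FF_2$, and checks whether these vectors are dependent. We allow every ingredient to vary.

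Write edges and nonedges as $+1$ and $-1$. A \emph{rank test} fixes three disjoint sets of vertices: $T$ \emph{anchors}, $t$ \emph{pivots}, and $N$ \emph{column vertices}. The \emph{column} of a nonanchor is the vector in $\{\pm1\}^T$ of its edges to the anchors. After seeing the columns of the pivots, the test chooses a \emph{lift}, which is an arbitrary map
\[
  \Psi:\{\pm1\}^T\to V
\]
into a vector space over an arbitrary field. If $y_1,\ldots,y_N$ are the columns of the column vertices, the test returns the \emph{deficit}
\[
  \Def_N=N-\dim\operatorname{span}\{\Psi(y_1),\ldots,\Psi(y_N)\}.
\]
The class contains the following procedures.
\begin{itemize}
\item \textbf{Algebraic tests.} Monomial lifts give Mao's test and, more generally, the dimension of any Schur power of the code spanned by the rows. A lift may also first decode a column or read it as a point over a large field.
\item \textbf{Counting tests.} A lift can count the columns having any given property, or the collisions of any hash function.
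\item \textbf{Tests with guesses.} Running one test for every choice of pivots allows an algorithm to guess clique vertices and use their neighborhoods.
\end{itemize}
The lift need not be efficiently computable. Moreover, when $T,N=\Theta(n)$ and $k\gg\log n$, the submatrix being read reveals the clique statistically. Any lower bound must therefore come from properties of linear dependence itself. To our knowledge, no lower bound for this class was known.

\subsection{Our results}

The first result applies to a general planted subgraph. Fix a finite label set $\Sigma$, a distribution on it, and a symmetric function $W:\Sigma\times\Sigma\to[0,1]$, all of which may depend on $n$. Under $\PP_n$, each vertex is independently \emph{planted} with probability $k/n$, and planted vertices receive independent labels. Edges are then drawn independently, with probability $W(\lambda,\lambda')$ between planted vertices labeled $\lambda,\lambda'$, and with probability $1/2$ otherwise. The case $W\equiv1$ is planted clique, and other constants above $1/2$ give planted dense subgraph.

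Let $\QQ_n=G(n,1/2)$. Under $\QQ_n$ the columns are independent and uniform, so $\Def_M$ makes sense for any number $M$ of columns. We set $\Def_M=0$ for $M\leq0$.

\begin{theorem}[Lower bound for rank tests]
\label{thm:main}
Fix $\gamma\in(0,1/2)$ and let $k\leq n^{1/2-\gamma}$. Consider any rank test with $t\leq\frac\gamma2\log n$ pivots, and put
\[
  \Delta=\left\lceil n^{\gamma/2}(1+kN/n)\right\rceil=o(\sqrt n).
\]
For all sufficiently large $n$ and every integer $d$,
\begin{align}
  \PP_n\{\Def_N\geq d\}&\leq(1+o(1))\,\QQ_n\{\Def_{N+\Delta}\geq d\}+n^{-(\gamma^2/5)\log n},\label{eq:upper}\\
  \PP_n\{\Def_N\leq d\}&\leq(1+o(1))\,\QQ_n\{\Def_{N-\Delta}\leq d\}+n^{-(\gamma^2/5)\log n}.\label{eq:lower}
\end{align}
The threshold on $n$ and the $o(1)$ terms depend only on $\gamma$.
\end{theorem}

A \emph{rank algorithm} is a family of rank tests, each with an interval $[d^-,d^+]$. It outputs ``planted'' if some deficit falls outside its interval. We call the algorithm \emph{stable} if
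\[
  \sum_{\text{tests}}\bigl(\QQ_n\{\Def_{N+\Delta}>d^+\}+\QQ_n\{\Def_{N-\Delta}<d^-\}\bigr)=o(1).
\]
In words, the union bound on its null error survives a change of $\Delta$ in the number of columns. Mao's test is stable, since the proof that its lifted columns are independent under $\QQ_n$ works equally well with $2N$ columns.

\begin{corollary}
\label{cor:many}
Under the assumptions of Theorem~\ref{thm:main}, a stable rank algorithm with at most $n^{(\gamma^2/6)\log n}$ tests outputs ``null'' with probability $1-o(1)$ under $\PP_n$.
\end{corollary}

For planted clique, one stable test succeeds when $k\geq3\sqrt{n\log n}$, and $n^{O(\log n)}$ tests succeed whenever $k\gg\log n$; see Remark~\ref{rem:tight}. Thus stable rank algorithms have the same threshold exponent and the same quasipolynomial complexity that are conjectured for general algorithms.

Stability is not needed for a single test whose columns are chosen at random.

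\begin{corollary}
\label{cor:coins}
Under the assumptions of Theorem~\ref{thm:main}, suppose that the column vertices are selected by independent fair coins from a fixed set of at least $n/2$ vertices. Then the resulting deficit satisfies
\[
  \sup_d\bigl|\PP_n\{\Def\geq d\}-\QQ_n\{\Def\geq d\}\bigr|=o(1).
\]
\end{corollary}

\paragraph{Dense structure with noise.}
In Mao's example every vertex carries structure, so Theorem~\ref{thm:main} does not apply. That test works because the columns untouched by noise lie, after lifting, in a subspace whose dimension is polynomially smaller than their number. Our second result limits this mechanism for every input with uniform columns. For an integer $r\geq1$, let $\Occ_r$ be the largest number of lifted columns contained in one subspace of dimension at most $r$.

\begin{theorem}[Noise limits rank collapse]
\label{thm:noise}
For every $\eps\in(0,1)$ there are constants $c_\eps,C_\eps>0$ with the following property. Let $\Psi$ be a lift under which $R$ independent uniform columns are linearly independent with probability greater than $1/2$. Let $X$ be any random $T\times N$ sign matrix in which each column has the uniform marginal, and resample each entry independently with probability $\eps$. If $N\leq R^{c_\eps}$, then the resampled matrix satisfies
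\[
  \E\,\Occ_r\leq r(\log N+C_\eps)\qquad\text{for every }r\geq1.
\]
If $m\geq2$ is an integer and $1-\eps\leq2/(\pi m)$, we may take $c_\eps=(m-1)/(m+1)$.
\end{theorem}

Without noise, all columns could be equal, however large $R$ is. With any fixed noise rate, a polynomial collapse requires a number of columns polynomial in $R$, and the exponent tends to one as $\eps\to1$.

\subsection{Technical overview}

There are about $k$ planted vertices, so they change a deficit by at most about $k$. This is too weak, because a test may accept on a single dependency. We have to show that planted columns are unlikely to create even one.

\paragraph{Exchanging columns.}
Adding a column raises the deficit exactly when its lift lies in the span of the others. We show that this is at most $O(n^{\gamma/4})$ times as likely for a planted column as for a uniform one, up to a very small error. A planted column can therefore be exchanged for a batch of uniform columns. Exchanging all of them gives \eqref{eq:upper}.

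\paragraph{The subspace inequality.}
After we quotient by the uniform columns, the relevant span $F$ has dimension $r=O(n^{1/2-\gamma})$. It may determine the planted anchors completely, and a planted column $y$ is easy to recognize once these are known. However, each coordinate of $y$ is affected by the planting only with probability $k/n$. By hypercontractivity, a summary of $y$ with far fewer than $n/k$ bits is nearly independent of $F$.

We obtain such a summary from intersections. Draw $J\approx r\log n$ subspaces from the law of $F$ given $y$, conditioned to contain $\Psi(y)$. A decreasing chain of subspaces of $F$ has at most $r$ strict steps. Hence, if $F$ contains $\Psi(y)$, it usually contains the whole intersection of these $J$ subspaces. We may then replace $y$ by a new point drawn from its posterior given the $J$ subspaces. The lift of the new point still lies in $F$, but the point carries only about half as much information about $y$, provided that $J$ is well below $n/k$. This condition is the source of the threshold $k^2\ll n$. After $\log n$ repetitions, little enough information remains for hypercontractivity to apply.

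\paragraph{Subspaces of large dimension.}
For Theorem~\ref{thm:noise}, we correlate one noisy column with $m$ independent subspaces at once. If its lift often lies in one of them, then a reverse H\"older inequality shows that it often lies in all of them. A double-sampling argument shows that vectors common to $m$ independent subspaces usually lie in the sum of a bounded number of fresh ones. That sum is independent of the column, so it would produce dependencies under the null.

\subsection{Organization and notation}

\paragraph{Organization.}
Section~\ref{sec:inequality} proves the subspace inequality. Section~\ref{sec:planted} derives Theorem~\ref{thm:main} and its corollaries. Section~\ref{sec:noise} proves Theorem~\ref{thm:noise} and can be read independently. Section~\ref{sec:discussion} describes the limits of the results.

\paragraph{Notation and conventions.}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. A \emph{density} on $\{\pm1\}^T$ is a nonnegative function of mean one under the uniform distribution. Norms $\|\cdot\|_q$ are taken with respect to probability measures. Resampling an entry replaces it by an independent uniform sign. The symbol $y^*$ always denotes a uniform column independent of everything else. Replacing a subspace by the span of the values of $\Psi$ that it contains changes no event $\{\Psi(y)\in F\}$, so we assume that random subspaces take finitely many values.

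\section{An inequality for random subspaces}
\label{sec:inequality}

This section compares the probability that a random subspace contains the lift of a weakly correlated point with the same probability for an independent point.

\subsection{Background on hypercontractivity and sampling}

We use Bonami's two-point inequality \cite[Chapter~9]{OD14}: for a uniform sign $y$, a real number $u$, and $\eta\in[0,1]$,
\[
  (1+\eta u^2)^{1/2}\leq\|1+uy\|_{1+\eta}.
\]

\begin{lemma}
\label{lem:hyper}
Let $\theta_1,\ldots,\theta_T$ be independent. Given $\theta$, let $y_1,\ldots,y_T$ be independent signs with means $w_i(\theta_i)$, where $\E w_i=0$ and $\E w_i^2\leq\sigma$. Let $q\geq2$ be an integer with $\eta:=2^q\sigma\leq1$. Then $y=(y_1,\ldots,y_T)$ is uniform, and every density $f$ satisfies
\[
  \bigl\|\E[f(y)\mid\theta]\bigr\|_q\leq\|f\|_{1+\eta}\leq\|f\|_\infty^\eta.
\]
\end{lemma}

\begin{proof}
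The coordinates of $y$ are independent and have mean zero. For $T=1$, write $f(y)=1+uy$ with $|u|\leq1$. Since $|w_1|\leq1$, the binomial expansion gives $\E(1+uw_1)^q\leq1+2^q\sigma u^2$. Thus $\|1+uw_1\|_q\leq(1+\eta u^2)^{1/2}\leq\|f\|_{1+\eta}$. By scaling, the inequality holds for all nonnegative $f$. Because $1+\eta\leq q$, it extends to all $T$ by the usual induction with Minkowski's inequality. Finally, $\E f^{1+\eta}\leq\|f\|_\infty^\eta$ and $\|f\|_\infty\geq1$.
\end{proof}

The next lemma is an instance of the standard leave-one-out argument for random sampling; compare \cite{CS89}.

\begin{lemma}
\label{lem:intersection}
If $F_0,\ldots,F_J$ are independent and identically distributed subspaces of dimension at most $r$, then
\[
  \Pr\{F_1\cap\cdots\cap F_J\not\subseteq F_0\}\leq\frac{r+1}{J+1}.
\]
\end{lemma}

\begin{proof}
Call an index essential if omitting it enlarges $F_0\cap\cdots\cap F_J$. Starting from one subspace and repeatedly adding one that lowers the dimension of the intersection, we find at most $r+1$ indices that already give the full intersection. Every essential index is among them. The event in question says that index $0$ is essential, so the bound follows by symmetry.
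\end{proof}

\subsection{The subspace inequality}

We allow $F$ to be the empty set, so that the result can later be restricted to an event. Conditioning random objects to contain a given point is in the spirit of dependent random choice \cite{FS11}. The information measure in the proof is maximal leakage \cite{IWK20}.

\begin{proposition}
\label{prop:subspace}
Let $y$ be uniform on $\{\pm1\}^T$, where $T\leq2^s$ for an integer $s\geq1$. Let $F$ be jointly distributed with $y$, each of its values being either the empty set or a subspace of dimension at most an integer $r$. Let $q\geq2$ and $0<\eta\leq1/q$, and suppose that
\begin{equation}
  \label{eq:weak}
  \bigl\|\E[f(y)\mid F]\bigr\|_q\leq\|f\|_\infty^\eta\qquad\text{for every density }f.
\end{equation}
For a lift $\Psi$, put $\alpha=\Pr\{\Psi(y)\in F\}$ and $\beta=\Pr\{\Psi(y^*)\in F\}$. If $\alpha>0$ and
\[
  30\,\eta s(r+1)\log(6s/\alpha)\leq1,
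\]
then $\alpha\leq4\beta^{1-1/q}$.
\end{proposition}

\begin{proof}
Set $\xi=1/(6s)$, $J=6s(r+1)$, and $b_0=1+2J\log(6s/\alpha)$. The assumption reads $5\eta J\log(6s/\alpha)\leq1$, and it implies
\begin{equation}
  \label{eq:params}
  2\eta J\leq\tfrac12,\qquad \eta(1+2b_0)\leq1.
\end{equation}

A \emph{proxy} is a uniform point $x\in\{\pm1\}^T$, defined jointly with $(y,F)$, that is conditionally independent of $F$ given $y$. Let $f_u$ be the density of $y$ given $x=u$. The \emph{value} and \emph{leakage} of the proxy are
\[
  v=\Pr\{\Psi(x)\in F\},\qquad b=\log\E\|f_x\|_\infty.
\]
The point $y$ is itself a proxy, with value $\alpha$ and leakage $T$. Let $\Lambda$ be the law of $F$. By Bayes' rule, the law of $F$ given $x=u$ has density $g_u(F)=\E[f_u(y)\mid F]$ with respect to $\Lambda$. Since $\eta q\leq1$, \eqref{eq:weak} and Jensen's inequality give
\begin{equation}
  \label{eq:g}
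  \bigl(\E_x\|g_x\|_q^q\bigr)^{1/q}\leq2^{\eta b}.
\end{equation}

We claim that any proxy can be replaced by one with value at least $(1-\xi)(v-2\xi\alpha)$ and leakage at most $b/2+b_0$.

We first discard two small events. Call $(x,F)$ good if $\Psi(x)\in F$ and $g_x(F)\leq2^{2\eta b}/(\xi\alpha)$. By \eqref{eq:g}, $\E g_x(F)=\E_x\|g_x\|_2^2\leq2^{2\eta b}$, so the second condition fails with probability at most $\xi\alpha$. Call $u$ active if $\Pr\{(x,F)\text{ good}\mid x=u\}\geq\xi\alpha$. Then
\[
  \Pr\{x\text{ active},\ (x,F)\text{ good}\}\geq v-2\xi\alpha.
\]
For active $u$, let $\Lambda_u$ be the law of $F$ given that $x=u$ and $(x,F)$ is good. It is supported on subspaces containing $\Psi(u)$, and its density with respect to $\Lambda$ is at most $M:=2^{2\eta b}/(\xi\alpha)^2$.

We now define the new proxy. If $x$ is active, let $Z=(F_1,\ldots,F_J)$ consist of fresh independent samples from $\Lambda_x$. Otherwise let $Z$ be a special symbol $\bot$. Using fresh randomness, draw $x'$ from the conditional law of $x$ given $Z$. Then $x'$ is uniform and $x',Z,x,y,F$ is a Markov chain in this order, so $x'$ is a proxy.

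To bound its value, note that $(x',Z)$ has the same law as $(x,Z)$. Hence $\Psi(x')\in F_1\cap\cdots\cap F_J$ whenever $Z\neq\bot$. Given that $x=u$ is active and $(x,F)$ is good, the subspaces $F,F_1,\ldots,F_J$ are independent with law $\Lambda_u$. By Lemma~\ref{lem:intersection}, $F$ contains the intersection of the others with conditional probability at least $1-\xi$. This gives the claimed value.

To bound the leakage $b'$ of $x'$, observe that $2^{-T}\sum_uf_u\equiv1$. Therefore the density of $y$ given $Z=z$ satisfies
\[
  \sum_u\Pr\{x=u\mid Z=z\}f_u\leq2^T\max_u\Pr\{x=u\mid Z=z\}
  =\max_u\frac{\Pr\{Z=z\mid x=u\}}{\Pr\{Z=z\}}.
\]
The density of $y$ given $x'$ is the average of these densities over $Z$ given $x'$. Consequently,
\[
  2^{b'}\leq\sum_z\max_u\Pr\{Z=z\mid x=u\}\leq1+M^J,
\]
where the term $1$ accounts for $z=\bot$. By \eqref{eq:params}, $b'\leq1+J\log M=2\eta Jb+b_0\leq b/2+b_0$. This proves the claim.

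Apply the claim $s$ times, starting from $y$. By induction, the value after $i$ steps is at least $(1-3i\xi)\alpha$. The final proxy $x$ thus has value at least $\alpha/2$ and leakage $b\leq2^{-s}T+2b_0\leq1+2b_0$. H\"older's inequality, \eqref{eq:g}, and \eqref{eq:params} give
\[
  \frac\alpha2\leq\E_x\E_{F\sim\Lambda}\bigl[g_x(F)\one\{\Psi(x)\in F\}\bigr]
  \leq2^{\eta b}\beta^{1-1/q}\leq2\beta^{1-1/q}.\qedhere
\]
\end{proof}

\section{Lower bound for planted subgraphs}
\label{sec:planted}

We now replace the planted columns by uniform ones, one at a time. Throughout the section, the assumptions of Theorem~\ref{thm:main} hold and $n$ is sufficiently large in terms of $\gamma$.

The \emph{type} of a vertex is its label if it is planted, and $0$ otherwise. Given the types, an edge is a sign with mean $w(\lambda,\lambda')$, where $w=2W-1$ on pairs of labels and $w=0$ if either type is $0$. Let $\theta=(\theta_1,\ldots,\theta_T)$ be the types of the anchors. Let $\sI$ consist of the types of all nonanchors and the columns of the pivots.

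In the first two subsections we condition on an arbitrary value of $\sI$, which fixes the lift. The likelihood of the pivot columns factors over the anchors, so the $\theta_i$ remain independent. The factor for anchor $i$ is $2^{-t}$ if $\theta_i=0$ and at most one otherwise. Hence
\[
  \Pr\{\theta_i\neq0\}\leq\frac{2^tk/n}{1-k/n}\leq\delta:=2n^{-1/2-\gamma/2}.
\]
Given $\theta$, the columns of the column vertices are independent. Those of unplanted vertices are uniform and independent of $\theta$.

\subsection{One planted column}

\begin{lemma}
\label{lem:one}
There is $\zeta=n^{-(\gamma^2/4-o(1))\log n}$, depending only on $\gamma$ and $n$, with the following property. Let $y$ be the column of a planted column vertex. Let $F$ be conditionally independent of $y$ given $\theta$, each of its values being the empty set or a subspace of dimension at most $7n^{1/2-\gamma}$. Then every lift $\Psi$ satisfies
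\[
  \Pr\{\Psi(y)\in F\}\leq8n^{\gamma/4}\Pr\{\Psi(y^*)\in F\}+\zeta.
\]
\end{lemma}

\begin{proof}
We first adjust $y$ so that its marginal is uniform. Let $\lambda$ be its label, and put
\[
  a_i=\frac{\E\,w(\theta_i,\lambda)}{\Pr\{\theta_i=0\}},\qquad
  w_i(\theta_i)=w(\theta_i,\lambda)-a_i\one\{\theta_i=0\}.
\]
Then $|a_i|\leq2\delta$, $\E w_i=0$, and $\E w_i^2\leq\delta+4\delta^2\leq2\delta$. Given $(\theta,F)$, let $\tilde y$ have independent coordinates with means $w_i(\theta_i)$. The ratio of the conditional law of $y$ to that of $\tilde y$ is
\[
  \prod_{i:\theta_i=0}(1-a_iy_i)^{-1}\leq\exp\Bigl(\sum_{i:\theta_i=0}a_iy_i+\sum_ia_i^2\Bigr).
\]
We have $\sum_ia_i^2\leq16n^{-\gamma}$, and the coordinates $y_i$ with $\theta_i=0$ are uniform. By Hoeffding's inequality, the first sum exceeds $1/2$ with probability at most $\exp(-n^\gamma/128)$. Otherwise the ratio is at most $2$. Writing $\alpha=\Pr\{\Psi(\tilde y)\in F\}$, we obtain
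\begin{equation}
  \label{eq:center}
  \Pr\{\Psi(y)\in F\}\leq2\alpha+\exp(-n^\gamma/128).
\end{equation}

Next set $q=\lfloor\gamma\log n\rfloor$, $s=\lceil\log n\rceil$, $r=\lfloor7n^{1/2-\gamma}\rfloor$, and $\eta=2^{q+1}\delta\leq4n^{-1/2+\gamma/2}\leq1/q$. By conditional independence, $\E[f(\tilde y)\mid F]$ is a conditional expectation of $\E[f(\tilde y)\mid\theta]$. Lemma~\ref{lem:hyper} and Jensen's inequality therefore give \eqref{eq:weak} for $(\tilde y,F)$.

Let $\alpha_0=n^{-\gamma(q-1)/4}$ and $\beta=\Pr\{\Psi(y^*)\in F\}$. If $\alpha\geq4\alpha_0$, then
\[
  30\,\eta s(r+1)\log(6s/\alpha)=O(n^{-\gamma/2}\log^3n)\leq1.
\]
In that case Proposition~\ref{prop:subspace} gives $\beta\geq(\alpha/4)^{1+1/(q-1)}\geq n^{-\gamma/4}\alpha/4$. In all cases, $\alpha\leq4n^{\gamma/4}\beta+4\alpha_0$. Together with \eqref{eq:center}, this proves the lemma with $\zeta=8\alpha_0+\exp(-n^\gamma/128)$.
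\end{proof}

\subsection{Exchanging a planted column for uniform columns}

For a list $\sC$ of columns, write $\Def(\sC)$ for its deficit. Appending a column raises the deficit by one if its lift is in the span of the lifted list, and leaves it unchanged otherwise. Put
\[
  K=\lceil16n^{\gamma/4}\rceil,\qquad K'=K\lceil\log^2n\rceil.
\]

\begin{lemma}
\label{lem:exchange}
Let $\sC$ consist of at most $7n^{1/2-\gamma}$ planted columns and any number of uniform columns that are independent of everything else. Let $y$ be another planted column, and let $y_1^*,\ldots,y_{K'}^*$ be fresh uniform columns. For every $d$,
\[
  \Pr\{\Def(\sC,y)\geq d\}\leq\Pr\{\Def(\sC,y_1^*,\ldots,y_{K'}^*)\geq d\}+2\zeta.
\]
\end{lemma}

\begin{proof}
Let $S$ be the span of the lifts of $\sC$, let $p=\Pr\{\Psi(y^*)\in S\mid\sC\}$, and let $A$ be the event $\Def(\sC)=d-1$. The two probabilities are, respectively, equal to and at least
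\[
  \Pr\{\Def(\sC)\geq d\}+\Pr\{A,\ \Psi(y)\in S\}
  \quad\text{and}\quad
  \Pr\{\Def(\sC)\geq d\}+\E\bigl[\one_A(1-(1-p)^{K'})\bigr].
\]
We compare the second terms separately on $A_1=A\cap\{p>1/K\}$ and $A_2=A\cap\{p\leq1/K\}$.

On $A_1$ we have $(1-p)^{K'}\leq\exp(-\log^2n)\leq\zeta$, so
\[
  \Pr\{A_1,\ \Psi(y)\in S\}\leq\Pr(A_1)\leq\E\bigl[\one_{A_1}(1-(1-p)^{K'})\bigr]+\zeta.
\]

On $A_2$ we have $1-(1-p)^{K'}\geq1-e^{-Kp}\geq Kp/2\geq8n^{\gamma/4}p$. Condition on the uniform columns of $\sC$, which does not change the joint law of $\theta$ and the planted columns. Let $S_0$ be the span of their lifts. Define $F=S/S_0$ on $A_2$, and let $F$ be empty otherwise. Its dimension is at most the number of planted columns in $\sC$, and it is conditionally independent of $y$ given $\theta$. Apply Lemma~\ref{lem:one} to the lift into $V/S_0$, and average over the uniform columns. This gives
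\[
  \Pr\{A_2,\ \Psi(y)\in S\}\leq8n^{\gamma/4}\E[\one_{A_2}p]+\zeta
  \leq\E\bigl[\one_{A_2}(1-(1-p)^{K'})\bigr]+\zeta.
\]
Adding the two bounds completes the proof.
\end{proof}

\subsection{Completion of the proof}

To remove the conditioning, we compare the two laws of the pivot columns.

\begin{lemma}
\label{lem:pivots}
Every function $h$ of the pivot columns with values in $[0,1]$ satisfies
\[
  \E_{\PP_n}h\leq\exp(2n^{-\gamma/4})\,\E_{\QQ_n}h+\exp(-n^{\gamma/2}/2).
\]
\end{lemma}

\begin{proof}
Condition only on the types of the pivots. Let $z_i\in\{\pm1\}^t$ record the edges from anchor $i$ to the pivots. Under $\PP_n$, the $z_i$ are independent with density $\ell=1-k/n+(k/n)\ell_1$, where $0\leq\ell_1\leq2^t$. Hence $|\ell-1|\leq n^{-1/2-\gamma/2}$, and
\[
  \E_{\PP_n}[\ell(z_i)-1]=\E_{\QQ_n}[(\ell(z_i)-1)^2]\leq n^{-1-\gamma}.
\]
By Hoeffding's inequality, $\sum_i(\ell(z_i)-1)\leq n^{-\gamma}+n^{-\gamma/4}$ outside an event of $\PP_n$-probability at most $\exp(-n^{\gamma/2}/2)$. The likelihood ratio $\prod_i\ell(z_i)$ is at most the exponential of this sum.
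\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa\sim\Bin(N,k/n)$ be the number of planted column vertices, and let $\kappa_0=\lceil6kN/n+\log^3n\rceil$. A Chernoff bound gives $\Pr\{\kappa>\kappa_0\}\leq2^{-\log^3n}$. We also have $\kappa_0\leq7n^{1/2-\gamma}$ and
\[
  K'\kappa_0=O(n^{\gamma/4}\log^5n)(1+kN/n)\leq\Delta.
\]

Condition on a value of $\sI$ with $\kappa\leq\kappa_0$. Apply Lemma~\ref{lem:exchange} once for each planted column. The resulting list has at most $N+\Delta$ columns, all uniform. Since the deficit is monotone in the list,
\[
  \PP_n\{\Def_N\geq d\mid\sI\}\leq\QQ_n\{\Def_{N+\Delta}\geq d\mid\text{pivot columns}\}+2\kappa_0\zeta.
\]
Deleting the planted columns leaves at least $N-\Delta$ uniform ones, so also
\[
  \PP_n\{\Def_N\leq d\mid\sI\}\leq\QQ_n\{\Def_{N-\Delta}\leq d\mid\text{pivot columns}\}.
\]
Average over $\sI$ and apply Lemma~\ref{lem:pivots} to the conditional probabilities on the right. The total additive error is at most
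\[
  2\kappa_0\zeta+2^{-\log^3n}+\exp(-n^{\gamma/2}/2)\leq n^{-(\gamma^2/5)\log n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:many} and~\ref{cor:coins}]
For the first, sum \eqref{eq:upper} and \eqref{eq:lower} over the tests. The null probabilities sum to $o(1)$ by stability, and the additive errors sum to at most $2n^{-(\gamma^2/30)\log n}$.

For the second, the number of columns is $N\sim\Bin(n',1/2)$ with $n'\geq n/2$. Given the selected set, the law of the deficit depends only on $N$. By monotonicity, \eqref{eq:upper} and \eqref{eq:lower} hold with $\Delta$ replaced by $\Delta^*=\lceil2n^{(1-\gamma)/2}\rceil$. The laws of $N$ and $N\pm\Delta^*$ are at total variation distance $O(\Delta^*/\sqrt n)=o(1)$. Averaging the two inequalities over $N$ gives the two directions of the claim.
\end{proof}

\begin{remark}[Matching algorithms]
\label{rem:tight}
Consider planted clique, with $T=N=\lfloor n/2\rfloor$ and no pivots. For $A\subseteq\{\pm1\}^T$, let $\Psi_A$ send $A$ to zero and all other points to distinct basis vectors. The deficit is at least the number of columns in $A$, with equality when the columns are distinct. Among $n$ uniform columns, a repetition has probability at most $n^22^{-T}$. The null bounds below hold with $n\geq2N$ columns, so both algorithms tolerate a doubling of the number of columns.

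First take $A=\{y:\sum_iy_i\geq2\sqrt{T\ln n}\}$, which has measure at most $n^{-2}$. The null deficit is zero with high probability. A clique column has sum $(1+o(1))k/2$ with high probability when $k\geq3\sqrt{n\log n}$, so the planted deficit is positive. This is the degree test of \cite{Kuc95}.

Next use one test for each set $I$ of $\lceil3\log n\rceil$ anchors, with $A=\{y:y_i=1\text{ for }i\in I\}$, and accept if some deficit is at least $\lceil2\log n\rceil$. Each null error is at most $n^{-4\log n}+n^22^{-T}$, and there are at most $n^{3\log n+1}$ tests. If $k\gg\log n$, then with high probability some $I$ lies in the clique and its test accepts.
\end{remark}

\section{Rank collapse under noise}
\label{sec:noise}

Proposition~\ref{prop:subspace} requires the dimension to be small compared with $1/\eta$. At a constant noise rate this is too restrictive, so we prove a second inequality that has no such condition.

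\subsection{Vectors common to independent subspaces}

The proof of the first lemma uses double sampling, as in \cite{VC71}.

\begin{lemma}
\label{lem:double}
Let $m\geq2$ and $L\geq0$. If $F_1,\ldots,F_{m+L}$ are independent and identically distributed subspaces of dimension at most $r$, then
\[
  \Pr\{F_1\cap\cdots\cap F_m\not\subseteq F_{m+1}+\cdots+F_{m+L}\}\leq\frac{r\,m!}{(L+1)^{m-1}}.
\]
\end{lemma}

\begin{proof}
Fix the subspaces. By symmetry, we may intersect those indexed by a uniformly random $m$-set $I$ and sum the others. Among the vectors that lie in at least $m$ of the subspaces, choose a maximal independent family. It has at most $r(m+L)$ members and spans every $m$-fold intersection. If the intersection over $I$ is not contained in the sum of the others, some member of the family lies outside that sum. The set of indices of the subspaces containing this member is then exactly $I$. Thus at most $r(m+L)$ sets $I$ are bad, out of $\binom{m+L}{m}\geq(m+L)(L+1)^{m-1}/m!$.
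\end{proof}

We need the following case of the reverse H\"older inequality of Chen, Dafnis, and Paouris.

\begin{lemma}[{\cite[Theorem~1(ii)]{CDP15}}]
\label{lem:cdp}
Let $X_1,\ldots,X_m$ be centered, jointly Gaussian vectors with block covariance matrix $\Gamma=(\Gamma_{ij})$. Let $p>0$ satisfy $\Gamma\succeq p\operatorname{diag}(\Gamma_{11},\ldots,\Gamma_{mm})$. Then all nonnegative measurable functions $f_i$ satisfy
\[
  \E\prod_{i=1}^mf_i(X_i)\geq\prod_{i=1}^m\bigl(\E f_i(X_i)^p\bigr)^{1/p}.
\]
\end{lemma}

We say that $F$ is \emph{generated from} $H$ if it is a function of $H$ and fresh randomness.

\begin{lemma}
\label{lem:step}
Let $m\geq2$, and let $G,H$ be jointly Gaussian standard vectors in $\RR^T$ with $\E GH^\top=I/m$. Let $F$ be a subspace of dimension at most $r$ generated from $H$, and let $\Phi:\RR^T\to V$ be measurable with finite range. Put $a(g)=\Pr\{\Phi(g)\in F\mid G=g\}$. If $U$ is the sum of $L$ independent copies of $F$, independent of $(G,F)$, then
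\[
  \E\bigl[a(G)^{m+1}\one\{\Phi(G)\notin U\}\bigr]\leq\frac{r\,m!}{(L+1)^{m-1}}.
\]
\end{lemma}

\begin{proof}
Let $H_0,\ldots,H_m$ be independent standard Gaussian vectors, and realize $G$ as
\[
  G=\frac{H_1+\cdots+H_m}{m}+\sqrt{1-\frac1m}\,H_0.
\]
Generate $F_i$ from $H_i$ for $1\leq i\leq m$. These subspaces are independent, and each pair $(G,F_i)$ has the law of $(G,F)$.

Given $G=g$, the vectors $X_i=H_i-g/m$ are centered, with covariance blocks $\Gamma_{ij}=(\one\{i=j\}-m^{-2})I$. The least eigenvalue of $\Gamma$ is $1-1/m=p(1-m^{-2})$, where $p=m/(m+1)$. Apply Lemma~\ref{lem:cdp} with every $f_i(x)$ equal to $\Pr\{\Phi(g)\in F\mid H=x+g/m\}$. Since $f_i^p\geq f_i$,
\[
  \Pr\{\Phi(g)\in F_1\cap\cdots\cap F_m\mid G=g\}\geq a(g)^{m/p}=a(g)^{m+1}.
\]
Taking $U$ independent of all these variables, the expectation in the statement is at most $\Pr\{F_1\cap\cdots\cap F_m\not\subseteq U\}$. Lemma~\ref{lem:double} bounds this probability.
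\end{proof}

\subsection{Small-set expansion for subspaces}

\begin{proposition}
\label{prop:sse}
For every $\eps\in(0,1)$ there are $c_\eps,C'_\eps>0$ with the following property. Let $\Psi$ and $R$ be as in Theorem~\ref{thm:noise}. Let $x$ be a uniform column, and obtain $y$ from it by resampling at rate $\eps$. If $F$ has dimension at most $r$, where $r\geq1$, and is conditionally independent of $y$ given $x$, then
\[
  \alpha:=\Pr\{\Psi(y)\in F\}\leq C'_\eps\,rR^{-c_\eps}.
\]
If $m\geq2$ is an integer with $1-\eps\leq2/(\pi m)$, we may take $c_\eps=(m-1)/(m+1)$.
\end{proposition}

\begin{proof}
We first record that every fixed subspace $U$ satisfies
\begin{equation}
  \label{eq:spread}
  p_U:=\Pr\{\Psi(y^*)\in U\}\leq\frac{\dim U+1}{R}.
\end{equation}
Indeed, a $\Bin(R,p_U)$ variable is at least $\lfloor Rp_U\rfloor$ with probability at least $1/2$. If $\lfloor Rp_U\rfloor>\dim U$, the lifts of $R$ uniform columns would be dependent with probability at least $1/2$.

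Let $(B_\tau)$ be a standard Brownian motion in $\RR^T$. The sign vectors of $B_\tau$ and $B_1$ have coordinatewise correlation $\frac2\pi\arcsin\sqrt\tau$. If this is at least $1-\eps$, we can realize $y$ as the sign vector of $B_1$, and $x$ as a suitably resampled copy of the sign vector of $B_\tau$. Then $F$ is generated from $B_\tau$. Let $\Phi$ be $\Psi$ composed with the sign map.

Suppose first that $1-\eps\leq2/(\pi m)$. We may take $\tau=m^{-2}$, so Lemma~\ref{lem:step} applies to $G=B_1$ and $H=mB_\tau$. Together with \eqref{eq:spread}, it gives, for $u\in(0,1]$ and every integer $L\geq0$,
\[
  \Pr\{a(G)\geq u\}\leq\frac{Lr+1}{R}+\frac{r\,m^m}{(L+1)^{m-1}u^{m+1}}.
\]
Let $\ell=mR^{1/m}u^{-1-1/m}\geq1$ and $L=\lfloor\ell\rfloor$. The two terms are at most $2r\ell/R$ and $r\ell/R$. Their sum is at most $Au^{-1-1/m}$, where $A=3mrR^{1/m-1}$. Therefore
\[
  \alpha=\E a(G)\leq\int_0^\infty\min\{1,Au^{-1-1/m}\}\,du
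  =(m+1)A^{m/(m+1)}\leq3m(m+1)\,rR^{-(m-1)/(m+1)}.
\]

For general $\eps$, we move back in time in several steps, and may assume $\alpha>0$. Put $\tau_j=1-(3/4)^j$, and choose $s=s(\eps)\geq1$ with $\frac2\pi\arcsin\sqrt{\tau_s}\geq1-\eps$. Let $D=16s^3/\alpha^3$, $F_s=F$, and $r_s=r$. Suppose that $F_j$ is generated from $B_{\tau_j}$ and has dimension at most $r_j$. Given $B_{\tau_{j-1}}$, the normalized increments from time $\tau_{j-1}$ to times $\tau_j$ and $1$ have correlation $1/2$. Let $F_{j-1}$ be the sum of $L=\lfloor Dr_j\rfloor$ fresh samples from the law of $F_j$ given $B_{\tau_{j-1}}$. It is generated from $B_{\tau_{j-1}}$ and has dimension at most $r_{j-1}:=Dr_j^2$. Apply Lemma~\ref{lem:step} conditionally, with $m=2$. By Jensen's inequality,
\[
  \Pr\{\Psi(y)\in F_j\setminus F_{j-1}\}\leq\Bigl(\frac{2r_j}{L+1}\Bigr)^{1/3}\leq\frac{\alpha}{2s}.
\]
It follows that $\Pr\{\Psi(y)\in F_0\}\geq\alpha/2$. Since $F_0$ is independent of $y$, \eqref{eq:spread} gives $\alpha/2\leq2r_0/R$. Hence
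\[
  R\leq4r_0/\alpha\leq Dr_0=(Dr)^{2^s},
\]
which rearranges to $\alpha\leq3s\,rR^{-2^{-s}/3}$.
\end{proof}

\begin{remark}
Suppose that $r=1$ and that the lift sends the cells of a partition into $R$ equal parts to distinct basis vectors. Proposition~\ref{prop:sse}, whose proof uses only \eqref{eq:spread}, then bounds the probability of guessing the cell of a noisy point. This is the classical setting of small-set expansion \cite{AG76,OD14}, where the exponent at Gaussian correlation $\rho$ is $(1-\rho)/(1+\rho)$. At $\rho=1/m$, the proof above obtains that same exponent for arbitrary lifts and subspaces.
\end{remark}

\subsection{Completion of the proof}

The subspace defining $\Occ_r$ may depend on the noise. We handle this by enumerating the columns that span it.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We may assume $r\leq N$. Let $y_1,\ldots,y_N$ be the resampled columns, and put
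\[
  \varphi(X)=\max_{\dim U\leq r}\ \sum_{j=1}^N\Pr\{\Psi(y_j)\in U\mid X\}.
\]
A maximizing subspace is a function of $X$, so it is conditionally independent of $y_j$ given the $j$th column of $X$. Proposition~\ref{prop:sse} gives $\E\varphi\leq NC'_\eps rR^{-c_\eps}\leq C'_\eps r$.

For an $r$-set $I$ of columns, let $n_I$ count the columns outside $I$ whose lifts lie in the span of the lifts of $I$. Then $\Occ_r\leq r+\max_In_I$. Given $X$ and the resampled columns in $I$, the variable $n_I$ is a sum of independent indicators with mean at most $\varphi(X)$. Thus $\E[2^{n_I}\mid X]\leq e^{\varphi(X)}$. There are at most $N^r$ sets $I$, so Jensen's inequality yields
\[
  \E\bigl[\max_In_I\mid X\bigr]\leq r\log N+\varphi(X)\log e.
\]
Taking expectations proves the theorem with $C_\eps=1+C'_\eps\log e$.
\end{proof}

\section{Discussion and future work}
\label{sec:discussion}

\paragraph{Comparison with the counterexample.}
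In Mao's distribution, every anchor constrains every column, and a subspace can record these constraints. In planted clique, only a $k/n$ fraction of the anchors constrain a planted column, while the planted columns add only about $k$ dimensions. Proposition~\ref{prop:subspace} applies when the product $k^2/n$ is polynomially small. This argument does not use noise or low-degree moments. In particular, Theorem~\ref{thm:main} holds even when $W$ has exact algebraic structure.

\paragraph{Richer linear algebra.}
Our tests assign one vector to each column vertex and read only the edges between anchors and nonanchors. The results do not cover lifts that assign a vector to each pair or tuple of vertices, as Macaulay matrices do. They also do not cover lattice reduction, or algorithms that use the coefficients of a dependency. For lifts of pairs, the planted vertices can add about $kn$ dimensions, which is beyond the range of Proposition~\ref{prop:subspace}. Extending the lower bound to that setting is open.

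\paragraph{Removing stability.}
Theorem~\ref{thm:main} leaves room for a test whose null behavior changes when $o(\sqrt n)$ columns are added or removed. Corollary~\ref{cor:coins} excludes this for randomly selected columns and a fixed threshold. We do not know whether the two laws of $\Def_N$ are close for every fixed $N$ throughout the range $k\leq n^{1/2-\gamma}$.

\paragraph{Noise and single dependencies.}
Theorem~\ref{thm:noise} controls large collapses of rank. It does not exclude a single dependency, and it does not imply that Mao's distribution is hard at large noise. It would be interesting to find the best exponent $c_\eps$ for small $\eps$, and to decide whether a similar exponent governs the first dependency.

\section*{Statement on the use of AI}
\addcontentsline{toc}{section}{Statement on the use of AI}

The question, proofs, and text of this paper were produced by an AI system.

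\end{document}
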